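# Tight Regret and Mistake Bounds for Weight Inheritance in Continuous Kernel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed kernel, the Perceptron has regret $O(\sqrt T)$ after $T$ rounds, and makes $O(R^2)$ mistakes on data with margin $1/R$. Online kernel selection with a time-varying hypothesis sketch changes the Gaussian bandwidth but keeps the weights trained so far. In this paper, we determine what this inheritance costs. We first show that the worst-case regret along any fixed path of bandwidths is $T^{1-e^{-2V}/2+o(1)}$, where $V$ is the total decrease of the log-bandwidth. Then we show that, in dimension at least two, each decrease from $\sigma$ to $\sigma'$ adds exactly $1-(\sigma'/\sigma)^2$ to the exponent of the mistake bound. Increases affect neither exponent. We also find, up to an absolute constant, the width of the bandwidth interval at which infinitely many mistakes become possible. Finally, we prove that one rescaling of the weights per kernel update reduces the regret along a fixed path to $O(\sqrt T\ln T)$.

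## Introduction

Online kernel selection chooses a kernel and trains a hypothesis in the same pass over the data. It must therefore decide what happens to the trained hypothesis when the kernel changes. One choice is to freeze the old terms and use the new bandwidth only for new terms (Chen et al. 2016; Allerbo 2023). Zhang et al. (2021) made a different choice. Their time-varying hypothesis sketch keeps one buffer and one weight vector, and evaluates them with the currently selected kernel. We call this *weight inheritance*.

Guarantees for training with a fixed kernel are classical (Novikoff 1962; Mohri and Rostamizadeh 2013). Orabona, Crammer, and Cesa-Bianchi (2015) treat time-varying regularizers, and their general bound contains the increments of the dual regularizer. When a Gaussian kernel is narrowed, however, the dual norm can grow by an unbounded factor. Zhang et al. (2021) give $O(\sqrt T)$ bounds for two orders of selection and training, OKS-SPT and OKS-TPS. They assume, among other things, that the hypotheses have bounded norms and that stored inputs are more than $\sqrt3$ bandwidths apart. These results leave a basic question open: *does training still work when the kernel moves under the weights?*

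In this paper, we first bound how much a kernel update can enlarge a sketch. Then we derive regret and mistake bounds that hold for every selection rule, and construct sequences attaining their exponents. We further show that unlimited kernel updates can prevent convergence on three separable points, and that gradient-based selection can have linear regret. Finally, we give a simple repair.

## Notations and Preliminaries

Let $\Omega=[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$, and let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $\kappa_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^d$. We write a buffer with its weights as a signed measure $G=\sum_i\omega_i\delta_{x_i}$, called a *sketch*, and define
$$f_{\sigma,G}=\sum_i\omega_i\kappa_\sigma(x_i,\cdot),\qquad \|G\|_\sigma=\|f_{\sigma,G}\|_{\mathcal H_\sigma},\qquad \|G\|_1=\sum_i|\omega_i|,\qquad G(f)=\sum_i\omega_if(x_i).$$
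For $y\in\{-1,1\}$, the reproducing property gives
$$|G(f)|\le\|G\|_\sigma\|f\|_{\mathcal H_\sigma},\qquad \|G+y\delta_x\|_\sigma^2=\|G\|_\sigma^2+2yf_{\sigma,G}(x)+1.\tag{1}$$

A hypothesis $f$ makes a *mistake* on $(x,y)$ if $yf(x)\le0$. Let $M$ be the number of mistakes of the learner, and let $\ell(v,y)=\max\{0,1-yv\}$ be the hinge loss. We define the regret by
$$\mathrm{Reg}(f^*)=M-\sum_t\ell(f^*(x_t),y_t).$$
A mistake has hinge loss at least one, so our lower bounds also hold for the hinge-loss regret.

A sequence is *$R$-separable*, with $R\ge1$, if for every $\sigma\in\Omega$ some $f\in\mathcal H_\sigma$ of norm at most $R$ satisfies $y_tf(x_t)\ge1$ for all $t$. On such a sequence every candidate kernel is good, so any loss of performance is caused by moving between them.

## Weight Inheritance in Continuous Kernel Space

In this section, we specify the training rule and the quantities that describe the motion of the kernel.

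### Training with Inherited Weights

Fix $b\ge0$, put $c=1+2b$, and start from $G_1=0$. Round $t$ has three steps.

1. **Prediction:** predict the sign of $f_{\sigma_t,G_t}(x_t)$.
2. **Weight updating:** if $y_tf_{\sigma_t,G_t}(x_t)\le b$, set $G_{t+1}=G_t+y_t\delta_{x_t}$. Otherwise set $G_{t+1}=G_t$.
3. **Kernel selection:** choose $\sigma_{t+1}\in\Omega$ by any rule.

For $b=0$, this is the kernel Perceptron. For $b=1/\eta_f$, it is the hinge-loss training step of Zhang et al. (2021), with hypothesis $\eta_ff_{\sigma_t,G_t}$ and buffer threshold zero. The order above is that of OKS-SPT, and OKS-TPS exchanges the last two steps. We prove all upper bounds with $M$ replaced by the number of weight updates, and in that form they cover both orders.

### Bandwidth Paths

A run *follows the path* $(s_0,\dots,s_J)$ if its rounds split into consecutive, possibly empty, blocks using the bandwidths $s_0,\dots,s_J\in\Omega$. We define
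$$V=\sum_{k=1}^J\Big(\ln\frac{s_{k-1}}{s_k}\Big)_+,\qquad W=\sum_{k=1}^J\Big(\ln\frac{s_k}{s_{k-1}}\Big)_+,\qquad S=\sum_{k=1}^J\Big(1-\frac{s_k^2}{s_{k-1}^2}\Big)_+.$$
Here $V$ and $S$ measure narrowing and $W$ measures widening. They satisfy $S\le\min\{J,2V\}$ and $W\le V+\ln(\sigma_{\max}/\sigma_{\min})$.

## Regret Analyses for Weight Inheritance

In this section, we state the bounds and compare them with earlier results. All proofs are in the supplementary material below.

### Norms across Bandwidths

The following lemma is a form of the logarithmic convexity estimate for the backward heat equation (Payne 1975). Its constants are arranged so that it can be iterated.

**Lemma 1.** *If $\sigma'\ge\sigma$, then $\|G\|_{\sigma'}\le(\sigma'/\sigma)^{d/2}\|G\|_\sigma$. If $r=(\sigma'/\sigma)^2<1$, then for every $\beta\in(0,1]$,*
$$\|G\|_{\sigma'}\le\|G\|_\sigma^{\alpha}\,(C_\beta\|G\|_1)^{1-\alpha},\qquad\text{where }\alpha=r^{1+\beta},\quad C_\beta=(2/\beta)^{d/4}.$$

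### Regret and Mistake Bounds along a Path

**Theorem 1.** *For every run of at most $T$ rounds following $(s_0,\dots,s_J)$ and every $f^*\in\mathcal H_{s_J}$,*
$$\mathrm{Reg}(f^*)\le2\sqrt c\,(2\ln eT)^{d/4}e^{dW/2}\,\|f^*\|_{\mathcal H_{s_J}}\,T^{1-e^{-2V}/2}.$$
*For every fixed $d\ge1$, $b\ge0$ and path, the supremum of the regret over such runs and over $\|f^*\|_{\mathcal H_{s_J}}\le1$ is*
$$T^{1-e^{-2V}/2+o(1)}\qquad(T\to\infty).$$

**Remark 1.** The last block may be empty, so the competing bandwidth $s_J$ is arbitrary. For fixed $b$, $d$ and $\Omega$, the upper bound is sublinear whenever $V\le(1/2-\varepsilon)\ln\ln T$ for a fixed $\varepsilon>0$.

**Theorem 2.** *Every run following $(s_0,\dots,s_J)$ on an $R$-separable sequence satisfies*
$$M\le4c\,e^{dW/2}R^2\big(eR\,(2\ln eR)^{d/2}\big)^{S}.$$
*For every fixed $d\ge2$, $b\ge0$ and path, the maximum of $M$ over such runs is*
$$R^{2+S+o(1)}\qquad(R\to\infty).$$

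**Remark 2.** Halving the bandwidth once raises the regret exponent from $1/2$ to $7/8$, and the mistake exponent from $2$ to $11/4$. Halving it gradually is worse: the mistake exponent approaches $2+2\ln2\approx3.39$. Our lower-bound sequences consist entirely of mistakes, so they apply to all stepsizes simultaneously.

### Unlimited Kernel Updates

When the path is unrestricted, convergence depends on the width of $\Omega$.

**Theorem 3.** *Let $\Delta=1-\sigma_{\min}^2/\sigma_{\max}^2$ and $\Delta^*=1/(R\min\{\sqrt d,R\})$.*

*(a) If $\Delta\le\Delta^*/4$, every run on an $R$-separable sequence has $M\le4cR^2$.*

*(b) If $288\Delta^*\le\Delta\le1/2$, there is an $R$-separable set of at most $2d+1$ examples and an infinite run on it in which every round is a mistake.*

In the lower bounds so far, the adversary chooses when the kernel changes. The data can also force such changes on a learner that selects its own kernel. Consider OKS-TPS with buffer threshold zero and with the bandwidth projected onto $\Omega$. It predicts with $\sigma_t$, sets
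$$\sigma_{t+1}=\Pi_\Omega\Big(\sigma_t-\eta_\sigma\,\partial_\sigma\ell\big(\eta_ff_{\sigma,G_t}(x_t),y_t\big)\big|_{\sigma=\sigma_t}\Big),$$
and then trains with $\sigma_{t+1}$.

**Corollary 1.** *Let $\sigma_{\min}<\sigma_{\max}$ and $d=1$. There are $\eta_0,c_0>0$ and $f^*\in\mathcal H_{\sigma_{\max}}$, depending only on $\Omega$, with the following property. For all constant positive stepsizes with $\eta_f\eta_\sigma\le\eta_0$, some sequence forces $\mathrm{Reg}(f^*)\ge c_0\eta_f\eta_\sigma T-2$ after every round $T$.*

With any fixed bandwidth in $\Omega$, the same training rule has regret $O(\sqrt T)$ against the same $f^*$.

### Rescaled Inheritance

*Rescaled inheritance* multiplies the sketch by $\min\{1,\|G\|_\sigma/\|G\|_{\sigma'}\}$ whenever the bandwidth changes from $\sigma$ to $\sigma'$. This leaves the sign of the hypothesis unchanged.

**Theorem 4.** *If $\|f^*\|_{\mathcal H_\sigma}\le R$ for all $\sigma\in\Omega$, then after $T$ rounds of rescaled inheritance,*
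$$\mathrm{Reg}(f^*)\le R\sqrt{cT}\,\big(1+dW/2+V(d+4\ln eT)\big).$$

**Remark 3.** Every unit-norm $f^*\in\mathcal H_{\sigma_{\max}}$ qualifies with $R=(\sigma_{\max}/\sigma_{\min})^{d/2}$ (Steinwart, Hush, and Scovel 2006). On every fixed path that ends at $\sigma_{\max}$ and has $V>0$, rescaling therefore improves the worst-case regret by a power of $T$.

### Comparisons with Existing Theoretical Results

| Setting | Regret | Mistakes on $R$-separable data |
|---|---|---|
| Fixed kernel (classical) | $\Theta(\sqrt T)$ | $\Theta(R^2)$ |
| Inheritance with bounded norms and separated inputs (Zhang et al. 2021) | $O(\sqrt T)$, for the hinge loss | – |
| Inheritance along a fixed path (Theorems 1, 2) | $T^{1-e^{-2V}/2+o(1)}$ | $R^{2+S+o(1)}$ |
| Inheritance with unlimited updates (Theorem 3) | can be linear | can be infinite |
| Rescaled inheritance along a fixed path (Theorem 4) | $O(\sqrt T\ln T)$ | – |

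*Table 1: Guarantees for fixed and moving Gaussian kernels.*

We make three observations. (a) The classical exponents are the case $V=S=0$, and every fixed path with a narrowing step has strictly larger exponents. (b) Our upper bounds assume neither bounded iterates nor separated inputs. (c) Our hard sequences violate the assumptions of Zhang et al. (2021), so they do not contradict those theorems. They show that, without such assumptions, the cost of training cannot be bounded by $O(\sqrt T)$ independently of the selected bandwidths.

## Conclusion

Weight inheritance changes the exponents of online kernel classification, and only through the narrowing steps. We determined these exponents for every fixed path, located the width at which convergence fails, and gave a repair. Three cases remain open. Theorem 2 is not shown to be tight for $d=1$. The constructions for $V>0$ use domains of logarithmically growing diameter, so the exponents on a fixed compact domain may be smaller. Corollary 1 gives no information when $\eta_f\eta_\sigma=O(1/T)$.

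## Supplementary Material

### Proof of Lemma 1

Let $\widehat G(\xi)=\sum_j\omega_je^{\mathrm i\langle\xi,x_j\rangle}$ and $p_\sigma(\xi)=(\sigma^2/2\pi)^{d/2}e^{-\sigma^2\|\xi\|^2/2}$. Then $\|G\|_\sigma^2=\int|\widehat G|^2p_\sigma$ and $|\widehat G|\le\|G\|_1$. The first claim follows from $p_{\sigma'}\le(\sigma'/\sigma)^dp_\sigma$.

For the second claim, Hölder's inequality gives $\|G\|_{\sigma'}^2\le\|G\|_\sigma^{2\alpha}\|G\|_1^{2(1-\alpha)}Q$, where
$$Q=\Big(\int p_{\sigma'}^{1/(1-\alpha)}p_\sigma^{-\alpha/(1-\alpha)}\Big)^{1-\alpha}=r^{d/2}\Big(\frac{1-\alpha}{r-\alpha}\Big)^{d(1-\alpha)/2}.$$
By concavity of $t\mapsto1-r^t$,
$$\frac{1-\alpha}{r-\alpha}=\frac{1-r^{1+\beta}}{r(1-r^\beta)}\le\frac{1+\beta}{r\beta}\le\frac2{r\beta}.$$
Hence $Q\le C_\beta^{2(1-\alpha)}$. ∎

### Upper Bounds in Theorems 1 and 2

Let $N$ denote the norm of the current sketch at the current bandwidth. By (1), a weight update increases $N^2$ by at most $c$. Since $1-\ell(v,y)\le yv$,
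$$\mathrm{Reg}(f^*)\le\sum_{\text{update rounds }t}y_tf^*(x_t).\tag{2}$$

**Upper bound in Theorem 1.** Let $m\ge1$ be the total number of weight updates and $m'$ the number made so far. Put $E=N^2+c(m-m')$ and $Y=cC_\beta^2m^2$. Initially $E/Y\le1/m$. Weight updates do not increase $E$, and widening multiplies it by at most $(\sigma'/\sigma)^d$.

At a narrowing step, Lemma 1 and Hölder's inequality for two-term sums bound the new value of $E$ by
$$N^{2\alpha}(C_\beta m')^{2(1-\alpha)}+c(m-m')\le E^\alpha\big(C_\beta^2m'^2+c(m-m')\big)^{1-\alpha}\le E^\alpha Y^{1-\alpha}.$$
Thus $E/Y$ is replaced by at most $(E/Y)^\alpha$. At the end of the path, $E/Y\le e^{dW}m^{-a}$, where
$$a=e^{-2(1+\beta)V}\ge e^{-2V}-\beta/e.$$
By (1) and (2), the regret is at most $\|f^*\|_{\mathcal H_{s_J}}\sqrt c\,C_\beta e^{dW/2}T^{1-a/2}$. Take $\beta=1/\ln eT$. ∎

**Upper bound in Theorem 2.** After $m$ updates, separability and (1) give $\|G\|_1\le m\le RN$. A narrowing step therefore multiplies $N$ by at most
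$$(C_\beta R)^{1-\alpha}\le(C_\beta R)^{(1+\beta)(1-r)}.$$
All kernel updates together contribute a factor of at most $\Lambda=e^{dW/2}(C_\beta R)^{(1+\beta)S}$.

Let $m_0=\lceil cR^2\rceil$. Each of the first $m_0$ weight updates adds at most $c$ to $N^2$. The later ones multiply $N^2$ by at most $\prod_{m\ge m_0}(1+cR^2/m^2)\le e^2$ in total. Hence $N\le e\sqrt{cm_0}\,\Lambda\le4cR\Lambda$ at all times, and $m\le4cR^2\Lambda$. Take $\beta=1/\ln eR$. ∎

### Lower Bounds in Theorems 1 and 2

We work on a line in $\mathbb R^d$, and write $f$ for the current function $f_{\sigma,G}$. A *move of depth* $\theta>0$ presents an example with $yf(x)\le-\theta$. It is a mistake, and it adds $y\delta_x$ to the sketch for every $b$.

The construction stores a large value of $f$ in large oscillating weights, which a wide kernel almost cancels. After narrowing, the cancellation is weaker, and a larger value can be recovered.

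In Lemmas 2–4, $\sigma$ is fixed, $h\to0$, and
$$\epsilon=h^2/\sigma^2,\qquad\lambda=\frac{\pi^2}{2\epsilon},\qquad n=2\lceil h^{-3}\rceil,\qquad\rho=e^{-\lambda^{2/3}}.$$
Let $Z=\{x_0+ih:|i|\le n\}$, with kernel matrix $\boldsymbol K$. Let $\boldsymbol k_x=(\kappa_\sigma(x,x'))_{x'\in Z}$ and $w(x)=(\boldsymbol K^{-1}\boldsymbol k_x)_0$. Thus $w$ is the unique combination of Gaussians centered in $Z$ that equals one at $x_0$ and zero on the rest of $Z$.

The next lemma uses a standard Toeplitz estimate (Baxter 1994) and the reduction of equispaced Gaussians to polynomials (Platte and Driscoll 2005).

**Lemma 2.** *We have $\|\boldsymbol K^{-1}\|\le e^\lambda$, and hence $\|w\|_{\mathcal H_\sigma}\le e^{\lambda/2}$. There is $u=O(\lambda)$, independent of $x_0$, such that $|w(x_0+u)|\ge e^{\lambda/2-O(\sqrt\lambda)}$.*

*Proof.* The least eigenvalue of $\boldsymbol K$ is at least the minimum of its symbol. By Poisson summation, the symbol is
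$$\sqrt{2\pi/\epsilon}\sum_{k\in\mathbb Z}e^{-(\xi+2\pi k)^2/2\epsilon}\ge e^{-\lambda}.$$
Also $\|w\|_{\mathcal H_\sigma}^2=(\boldsymbol K^{-1})_{00}$. This proves the first sentence.

Put $q=e^{-\epsilon}$. In the variable $t=(x-x_0)/h$, the Gaussians centered in $Z$ span the functions $q^{t^2/2}P(q^t)$, where $P$ is a Laurent polynomial with exponents in $[-n,n]$. Therefore
$$w(x_0+th)=q^{t^2/2}\prod_{i=1}^n\frac{(1-q^{i-t})(1-q^{i+t})}{(1-q^i)^2}.$$
Take $j=\lceil\epsilon^{-1}\ln2\rceil+1$, $t=n+j$ and $u=th$. Let $g(s)=-\ln(1-e^{-s})$. Using $|1-q^{-k}|=q^{-k}(1-q^k)$, we obtain
$$\ln|w(x_0+u)|\ge-\frac{\epsilon(j^2+n)}2-\sum_{k\ge j}g(k\epsilon)+2\sum_{i=1}^ng(i\epsilon).$$
The function $g$ is positive and decreasing. Euler's dilogarithm values give $\int_0^\infty g=\pi^2/6$ and $\int_{\ln2}^\infty g=\pi^2/12-(\ln2)^2/2$. Comparing sums with integrals and using $n\epsilon=\Theta(\sqrt\lambda)$, the right side is at least
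$$\frac1\epsilon\Big(-\frac{(\ln2)^2}2-\frac{\pi^2}{12}+\frac{(\ln2)^2}2+\frac{\pi^2}3\Big)-O(\sqrt\lambda)=\frac\lambda2-O(\sqrt\lambda).\qquad∎$$

**Lemma 3.** *Let $L=\lceil\rho e^\lambda\rceil$. Starting from $G=\delta_0$, at most $3L$ moves of depth $\epsilon^4$ on $\{ih:|i|\le n/2\}$ produce a weight of absolute value at least $L/(n+1)$.*

*Proof.* Let $I=\{0,1,2,3\}$ and $\mu=\max_{k\in I}|f(kh)|$. Call the sketch *active* if $\mu\ge\epsilon^2$. The initial sketch is active. We show that from an active $G$ with $\|G\|_1\le L$, at most three moves lead to an active sketch of the form $G+(-1)^i\delta_{ih}$. These increments never cancel, so repeating the step reaches $\|G\|_1=L$ and proves the lemma.

Put $v_i=(-1)^if(ih)$ and $\phi_i=\exp(-\epsilon^{3/2}i^2/2)$. Completing the square and applying Poisson summation, with quadratic coefficient $\epsilon+\epsilon^{3/2}$, gives
$$\sup_x\Big|\sum_{i\in\mathbb Z}(-1)^i\phi_i\kappa_\sigma(ih,x)\Big|\le e^{-\lambda+O(\sqrt\lambda)}.$$
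The terms with $|i|>n/2$ contribute $e^{-\Omega(\lambda^{3/2})}$. Hence
$$\Big|\sum_{|i|\le n/2}\phi_iv_i\Big|\le Le^{-\lambda+O(\sqrt\lambda)}\le\epsilon^4.$$
If all these $v_i$ exceeded $-\epsilon^4$, we would have $|v_k|=O(n\epsilon^4)=O(\epsilon^{5/2})$ for $k\in I$, contradicting activity. So $v_i\le-\epsilon^4$ for some $|i|\le n/2$.

*Case 1: $\mu\le\epsilon/10$.* Choose $k\in I$ with $|f(kh)|\ge\epsilon^2$, and move at $kh$. Let $y$ be the label used. If $y=(-1)^k$, stop. Otherwise, take $k'\in I$ with $|k'-k|=2$, and present $(k'h,-y)$ followed by $(kh,-y)$. These are moves of depths at least $e^{-2\epsilon}-\epsilon/10$ and $1-e^{-2\epsilon}-\epsilon/10$, and the net increment is $(-1)^{k'}\delta_{k'h}$. In both subcases, the new value of $\mu$ is at least $1-\epsilon/10$.

*Case 2: $\mu>\epsilon/10$.* Take the index $i$ found above, and put $y=(-1)^i$ and $g=\kappa_\sigma(ih,\cdot)$. If the move at $ih$ leaves the sketch active, make it.

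Otherwise, $|yf(kh)+g(kh)|<\epsilon^2$ for all $k\in I$. Then $g(kh)>\epsilon/20$ for some $k\in I$, so $|i|=O(\sqrt{\epsilon^{-1}\ln(1/\epsilon)})$. The four values $g(kh)$ thus have ratios tending to one, and all exceed $\epsilon/40$. Choose $k\in I\setminus\{i\}$ with the parity of $i$. The example $(kh,y)$ is a move of depth at least $\epsilon/40-\epsilon^2$. After it, $yf(kh)\ge1-e^{-2\epsilon}-\epsilon^2\ge\epsilon^2$, so the sketch is active. ∎

The next lemma converts a large value into a large weight, and back.

**Lemma 4.** *Let $z=x_0+u$, and let $G$ be any sketch.*

*(a) Suppose $|f(z)|\ge A$ and $\theta=\rho Ae^{-\lambda/2}\ge1$. There are two continuations, each consisting of at most $A+\|G\|_\sigma^2/\theta$ moves of depth $\theta$ on $Z\cup\{z\}$, whose final sketches differ by*
$$D=\pm\lfloor A/2\rfloor\delta_z+\sum_{|i|\le n}D_i\delta_{x_0+ih},\qquad|D_0|\ge Ae^{\lambda/2-O(\sqrt\lambda)}.$$

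*(b) Suppose $|G(w)|\ge B$ and $\theta=\rho Be^{-\lambda}\ge1$. Then at most $\|G\|_\sigma^2/\theta$ moves of depth $\theta$ on $Z$ achieve $|f(z)|\ge Be^{-\lambda/2-O(\sqrt\lambda)}$.*

*None of these moves increases $\|G\|_\sigma$.*

*Proof.* By (1), a move of depth $\theta\ge1$ decreases the squared norm by at least $\theta$. So for any $Y\subseteq Z$, at most $\|G\|_\sigma^2/\theta$ such moves on $Y$ achieve $|f|<\theta$ on $Y$. We call this *cleaning* $Y$.

(a) The first continuation cleans $Z$. The second makes $\lfloor A/2\rfloor$ moves at $z$ and then cleans $Z$. On $Z$, the two final functions differ by the vector $\boldsymbol K(D_i)_i\pm\lfloor A/2\rfloor\boldsymbol k_z$, whose entries are at most $2\theta$ in absolute value. Multiplying by $\boldsymbol K^{-1}$ gives
$$|D_0|\ge\lfloor A/2\rfloor|w(z)|-2\sqrt{|Z|}\,\theta e^\lambda.$$
Apply Lemma 2. The factor $\rho$ makes the last term negligible.

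(b) Let $P_Y$ be the orthogonal projection in $\mathcal H_\sigma$ onto the span of the Gaussians centered in $Y$. Cleaning $Y$ turns $f$ into a function $f_Y=(f-P_Yf)+P_Yf_Y$. The eigenvalue bound of Lemma 2 holds for principal submatrices, so $\|P_Yf_Y\|_{\mathcal H_\sigma}\le\sqrt{|Z|}\,\theta e^{\lambda/2}$. Moreover,
$$P_Zf-P_{Z\setminus\{x_0\}}f=\frac{G(w)}{\|w\|_{\mathcal H_\sigma}^2}\,w.$$
Thus $f_Z(z)$ and $f_{Z\setminus\{x_0\}}(z)$ differ by at least
$$Be^{-\lambda}|w(z)|-2\sqrt{|Z|}\,\theta e^{\lambda/2}\ge Be^{-\lambda/2-O(\sqrt\lambda)}.$$
One of the two cleanings therefore succeeds. ∎

We now iterate these conversions. A family of runs indexed by $X\to\infty$ has *type $(a,l)$ at $\sigma$* if it satisfies the following conditions, with all $o(1)$ terms uniform in $t$.

- The first example is $(0,1)$, and each round $t\ge2$ is a move of depth at least $tX^{-2-o(1)}$.
- There are at most $X^{l+o(1)}$ rounds, and all inputs are $O(\ln X)$ in absolute value.
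- The final sketch has $\|G\|_\sigma\le X^{a+o(1)}$, and $|f_{\sigma,G}(z)|\ge X^{a-o(1)}$ at some $z=O(\ln X)$.

**Lemma 5.** *Fix $\sigma,\sigma'$ and put $r=(\sigma'/\sigma)^2$.*

*(i) If $r<1$, some family following $(\sigma,\sigma')$ has type $(2-r,2)$ at $\sigma'$.*

*(ii) Suppose a family has type $(a,l)$ at $\sigma$, where $a>1$ and $0<l-a\le1$. It can be continued, using $\sigma$ and then $\sigma'$, to a family whose type at $\sigma'$ is $(l-r(l-a),\,l)$ if $r<1$, and $(a,l)$ if $r\ge1$.*

*Proof.* For $r<1$, Lemma 1 with $\beta=1/\ln X$ shows that
$$\|G\|_\sigma\le X^{a+o(1)},\quad\|G\|_1\le X^{l+o(1)}\quad\Longrightarrow\quad\|G\|_{\sigma'}\le X^{l-r(l-a)+o(1)}.\tag{3}$$
On a given lattice $Z$, let $w'$ and $\lambda'=r\lambda$ be the quantities belonging to $\sigma'$.

(i) Choose $h$ with $e^\lambda=X^2$. Present $(0,1)$ and apply Lemma 3. This takes at most $X^{2+o(1)}$ moves of depth $X^{-o(1)}$. All rounds are mistakes, so (1) gives $\|G\|_\sigma\le X^{1+o(1)}$. By (3), $\|G\|_{\sigma'}\le X^{2-r+o(1)}$.

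Center $Z$ at the largest weight. It contains the support of $G$, so $|G(w')|\ge X^{2-o(1)}$. Switch to $\sigma'$ and apply Lemma 4(b). The depth is $X^{2-2r-o(1)}$, the number of moves is at most $X^{2+o(1)}$, and the resulting value is at least $X^{2-r-o(1)}$.

(ii) Put $p=l-a$ and $A=|f(z)|=X^{a+o(1)}$.

Suppose first that $r<1$. Choose $h$ with $e^\lambda=X^{2p}$, and put $x_0=z-u$. Both continuations in Lemma 4(a) take at most $X^{l+o(1)}$ moves of depth $X^{l-2p+o(1)}$. This depth exceeds one because $a>p$, and it meets the depth condition because $p\le1$. Since $|w'(z)|\le e^{\lambda'/2}=X^{rp}$,
$$|D(w')|\ge|D_0|-AX^{rp}\ge X^{l-o(1)}.$$
Choose a continuation with $|G(w')|\ge X^{l-o(1)}$, and switch to $\sigma'$. By (3), its norm is at most $X^{l-rp+o(1)}$. Lemma 4(b) now produces a value of at least $X^{l-rp-o(1)}$, using at most $X^{l+o(1)}$ moves of depth $X^{l-2rp-o(1)}$.

Suppose next that $r\ge1$. Before switching, make either zero or $\lfloor A/2\rfloor$ moves at $z$, each of depth at least $A/2$. The two resulting values of $f_{\sigma',G}(z)$ differ by $\lfloor A/2\rfloor$, so one has absolute value at least $X^{a-o(1)}$. By Lemma 1, the norm grows by at most a constant factor. ∎

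**Lower bound in Theorem 1.** If $V=0$, present $T$ sufficiently distant points, each with a label that causes a mistake. Then $\|G\|_{s_J}\ge\sqrt{T/2}$. A unit-norm function is bounded by one, so (2) is an equality for it when every round is a mistake. Take $f^*=f_{s_J,G}/\|G\|_{s_J}$.

If $V>0$, leave the initial blocks empty and apply Lemma 5(i) at the first narrowing step. Apply Lemma 5(ii), with $l=2$, at every later step. Each narrowing multiplies $2-a$ by its ratio $r$, so the final type is $(2-e^{-2V},2)$. Take $f^*=\pm\kappa_{s_J}(z,\cdot)$ with the sign of $f_{s_J,G}(z)$. Then
$$\mathrm{Reg}(f^*)=|f_{s_J,G}(z)|\ge X^{2-e^{-2V}-o(1)}.$$
For any fixed small $\beta>0$, the choice $X=T^{1/2-\beta}$ gives at most $T$ rounds when $T$ is large. Let $\beta\to0$. ∎

**Lower bound in Theorem 2.** If $S=0$, take $\lfloor R^2/2\rfloor$ sufficiently distant points. Every labeling of them is $R$-separable, so each point can be made a mistake.

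If $S>0$, proceed as above, but raise the length exponent $l$ to $a+1$ before each use of Lemma 5(ii). Each narrowing then adds $1-r$ to $a$, and the final value is $a=1+S$. Apply Lemma 4(a) once more, at $s_J$ and with $e^\lambda=X^2$. As in Lemma 5(ii), both continuations meet the depth condition. One of them contains at least $|D_0|/2\ge X^{2+S-o(1)}$ moves.

It remains to make this run separable. Fix $\beta>0$, put $\zeta=X^{-1-\beta}$, and replace each input $x_t$ by $(x_t,y_t\zeta)\in\mathbb R^2$. Every kernel value changes by at most $2\zeta^2/\sigma_{\min}^2$. The prediction at round $t$ therefore changes by $O(tX^{-2-2\beta})$, which is less than the depth of that move. By induction, every round is still a mistake.

Let $H=O(\ln X)$ bound all $|x_t|$. For $\sigma\in\Omega$, define
$$g(x)=\sqrt e\sum_{|i|\le H/\sigma}\kappa_\sigma(i\sigma,x),\qquad F(x,v)=g(x)\,\frac v\zeta\,e^{(\zeta^2-v^2)/2\sigma^2}.$$
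Then $y_tF(x_t,y_t\zeta)=g(x_t)\ge1$. In the one-dimensional space $\mathcal H_\sigma$, the function $g$ has norm $O(\ln X)$, and $(v/\sigma)e^{-v^2/2\sigma^2}$ has norm one. Norms multiply under tensor products, so $\|F\|_{\mathcal H_\sigma}=O(X^{1+\beta}\ln X)$ uniformly on $\Omega$. For $d>2$, multiply $F$ by a Gaussian in the remaining coordinates. The run is thus $R$-separable when $X=R^{1/(1+2\beta)}$ and $R$ is large. Let $\beta\to0$. ∎

### Proof of Theorem 3

(a) Let $N_m=\|G\|_{\sigma_{\min}}$ after $m$ updates, so that $m\le RN_m$. We claim that for all $x$ and all $\sigma\in\Omega$,
$$|f_{\sigma,G}(x)-f_{\sigma_{\min},G}(x)|\le N_m/(2R).\tag{4}$$
Put $s=\sigma_{\min}^2/\sigma^2\in[1-\Delta,1]$.

If $\sqrt d>R$, use $0\le t^s-t\le\Delta$ for $t\in[0,1]$. The left side of (4) is then at most $\Delta m\le N_m/(4R)$.

If $\sqrt d\le R$, we use $\mathcal H_{\sigma_{\min}}$ as a surrogate space, following Theorem 1 of Zhang et al. (2021). In this space, $\kappa_\sigma(x,\cdot)$ has squared norm
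$$\tau=\int p_\sigma^2/p_{\sigma_{\min}}=(2s-s^2)^{-d/2}\le(1-\Delta^2)^{-d/2}\le1+2d\Delta^2.$$
Its squared distance from $\kappa_{\sigma_{\min}}(x,\cdot)$ is $\tau-1\le1/(8R^2)$, and (4) follows from (1).

By (1) and (4), $N_{m+1}^2\le N_m^2+c+N_m/R$. Induction gives $N_m\le\sqrt{cm}+m/(2R)$. Together with $m\le RN_m$, this yields $m\le4cR^2$.

(b) The hypothesis forces $R\ge24$. Put $k=\min\{d,\lfloor R^2/64\rfloor\}$ and $\bar\gamma=8\sqrt k/R\le1$. Since $\sqrt k\ge\min\{\sqrt d,R\}/12$, we have $3\bar\gamma/k\le\Delta$. Choose $h$ with $h^2/2\sigma_{\min}^2=\bar\gamma$. Give the origin the label $-1$, and the $2k$ points $\pm h\boldsymbol e_1,\dots,\pm h\boldsymbol e_k$ the label $+1$.

For $\sigma\in\Omega$, put $\gamma=h^2/2\sigma^2\in[\bar\gamma/2,\bar\gamma]$ and $\chi(\gamma)=(\cosh2\gamma-1)/k$. Then $2\gamma^2/k\le\chi(\gamma)\le3\gamma^2/k$. Let $\bar\kappa$ be the average of the Gaussians centered at the positive points. It equals $e^{-\gamma}$ at the origin and $e^{-2\gamma}(1+\chi(\gamma))$ at each positive point.

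The function $g=\bar\kappa-e^{-\gamma}\kappa_\sigma(0,\cdot)$ vanishes at the origin and equals $\|g\|^2=e^{-2\gamma}\chi(\gamma)$ at the positive points. Hence $2g/\|g\|^2-\kappa_\sigma(0,\cdot)$ separates the examples with margin one. Its squared norm is $1+4/\|g\|^2\le16k/\gamma^2\le R^2$, so the set is $R$-separable.

Now suppose the sketch has weight $-n_-$ at the origin and total weight $n_+\ge0$ on the positive points. Let $v_-$ be the margin $yf(x)$ of the origin at $\sigma_{\max}$, and let $v_+$ be the average margin of the positive points at $\sigma_{\min}$. Then
$$v_-=n_--n_+e^{-(1-\Delta)\bar\gamma},\qquad e^{\bar\gamma}v_+=n_+e^{-\bar\gamma}(1+\chi(\bar\gamma))-n_-.$$
Adding these gives
$$v_-+e^{\bar\gamma}v_+=-n_+e^{-\bar\gamma}\big(e^{\Delta\bar\gamma}-1-\chi(\bar\gamma)\big).\tag{5}$$
The last factor is positive, because $\chi(\bar\gamma)\le\Delta\bar\gamma$. So in every state, some example is a mistake at one of the two endpoint bandwidths. ∎

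### Proof of Corollary 1

Use the three points of the preceding proof with $k=1$ and $\bar\gamma=\Delta/3$. Let $f^*\in\mathcal H_{\sigma_{\max}}$ separate them with margin one. Present a positive point first. From then on, (5) provides an endpoint bandwidth and an example whose margin is below a fixed negative constant. It suffices to steer the learner to that endpoint using only mistakes.

Put $\eta=\eta_f\eta_\sigma$, $H=2\sigma_{\max}$ and $\psi_\sigma(v)=\partial_\sigma\kappa_\sigma(0,v)=v^2\sigma^{-3}e^{-v^2/2\sigma^2}$. We have $\psi_\sigma'(H)<0$ and $\psi_\sigma(v)=O(v^2)$, uniformly on $\Omega$. So there are $v\in(0,H/2)$ and $c_1>0$ such that, for all $\sigma\in\Omega$,
$$\psi_\sigma(H)\ge c_1,\qquad\psi_\sigma(H-v)-\psi_\sigma(H)-\psi_\sigma(v)\ge c_1.$$

At a fresh remote point $u$, consider the examples $(u,y)$, $(u+H,-y)$ and $(u+H-v,y)$, where $y$ makes the first a mistake. All three are mistakes, and the first two are stored. Their unprojected bandwidth increments are
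$$0,\qquad-\eta\psi_\sigma(H),\qquad\eta\big(\psi_\sigma(H-v)-\psi_\sigma(v)\big)+O(\eta^2),$$
up to errors that vanish as $u\to\infty$. For small $\eta$, the first two examples lower the bandwidth by at least $c_1\eta/2$ or bring it to $\sigma_{\min}$. All three together raise it by at least $c_1\eta/2$ or bring it to $\sigma_{\max}$. Either endpoint can therefore be reached in $O(1/\eta)$ rounds.

Choose the successive points $u$ so remote that their total effect on the three original points is below the negative margin supplied by (5). Also make the values $|f^*|$ at all steering inputs sum to at most one. The steering rounds then contribute at least $-1$ to the regret in total. Each round on the three original points contributes one, and such a round occurs every $O(1/\eta)$ rounds. ∎

### Proof of Theorem 4

After rescaling, a kernel update never increases the current norm $N$. Hence $N\le\sqrt{cT}$ and $N\le\|G\|_1\le T$ throughout. Let the $k$th rescaling factor be $1-\nu_k$, and let $N_k$ be the norm just before that kernel update. This rescaling changes $G(f^*)$ by at most $R\nu_kN_k$. By (2),
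$$\mathrm{Reg}(f^*)\le R\sqrt{cT}+R\sum_k\nu_kN_k.$$
For a nonzero sketch, $\nu_k\le\big(\ln(\|G\|_{\sigma'}/\|G\|_\sigma)\big)_+$. At a widening step, Lemma 1 gives $\nu_k\le(d/2)\ln(\sigma'/\sigma)$. At a narrowing step, Lemma 1 with $\beta=1$ gives
$$\nu_kN_k\le(1-r^2)N_k\ln\frac{2^{d/4}T}{N_k}\le4\ln\frac\sigma{\sigma'}\cdot\sqrt{cT}\,\Big(\frac d4+\ln eT\Big).$$
Summing over the path proves the theorem. ∎
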